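# Root-n consistency of the MDD estimator of the central mean subspace: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Wu and Fang (2019) estimate the central mean subspace by maximizing the sample martingale difference divergence. Their main theorem asserts root-n consistency when the data have second moments and the index is independent of the remaining predictor directions. We show that this statement is false: with three independent standard normal predictors and regression function $x_1x_2^2$, the estimator is inconsistent. We then give a short proof of their conclusion under three further conditions: quadratic separation of the population maximum, a fourth moment of the index, and a mixed second moment of the response and the remaining directions. None of the three can be deleted. For a single index with bounded conditional variance, under the original hypotheses, the conclusion holds if and only if the index has a finite fourth moment.

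**Keywords and phrases:** Central mean subspace, Contraction principle, Martingale difference divergence, Root-n consistency, U-statistics.

## 1. INTRODUCTION

Let $Y$ be a scalar response and $X\in\mathbb R^p$ a predictor with covariance matrix $\Sigma$. Dimension reduction for the conditional mean (Cook and Li [3]) looks for a matrix $B$ with few columns such that

$$E\{Y|X\}=E\{Y|B^TX\}.\tag{1}$$

When the column spaces of such matrices have a smallest member, it is called the central mean subspace (CMS).

Following the distance covariance method of Sheng and Yin [13, 14], Zhang et al. [17] estimate a basis $B_0$ of the CMS by a maximizer $\hat B_n$ of the sample martingale difference divergence (MDD, Shao and Zhang [12]). Their Theorem 1 asserts that

$$\|\hat B_n\hat B_n^T-B_0B_0^T\|_F=O_p(n^{-1/2})\tag{2}$$

under second moments and an independence condition on $X$.

**That theorem is false as stated, so it has no proof at full strength.** Its hypotheses hold for $Y=X_1X_2^2+\varepsilon$ with normal predictors and errors, and there the estimator is not even consistent. The proof of Proposition 1 in [17] applies a pointwise inequality between distances inside an expectation whose weight changes sign. That step is justified by homogeneity for one index, but it fails for two. There are also two separate moment obstructions, both already present for one index.

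We prove (2), for the same estimator and any structural dimension, after adding one condition for each of these three obstructions. The proof compares the sample criterion at two points and uses one maximal inequality, which we derive in a few lines. It needs none of the manifold expansions, Lagrange multipliers or derivatives of the criterion used in [17]. It also needs no entropy bound and no preliminary consistency step, and it applies to every global maximizer.

Several earlier results are close to ours. Liu et al. [9] establish asymptotic normality of an MDD estimator in single-index models, so a root-n rate for one index is not new in itself. Janson [7, Example 6.10] shows that an orthogonal projection can increase distance covariance, and Debes and Tuytelaars [4] observe a similar effect of contractions on kernel discrepancies. Chen et al. [1] impose a spectral condition to control rescaling in a single-index method based on the Hilbert–Schmidt criterion. We are not aware of an earlier counterexample to the theorem of [17].

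Our tools are standard. They are Hoeffding's block representation [6], used for U-processes as in Clémençon et al. [2]; the contraction principle of Ledoux and Talagrand [8], in the one-sided form of Meir and Zhang [10]; and peeling [15, Section 3.2]. The Fourier factorization (A.4) appears in [17], which follows [13, 14].

Section 2 states the corrected theorem, Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 A brief review of MDD

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $B\in\mathbb R^{p\times d}$, put

$$M(B)=\mathrm{MDD}(Y|B^TX)^2=\int_{\mathbb R^d}\big|E\{(Y-EY)e^{is^TB^TX}\}\big|^2\omega(s)\,ds,\tag{3}$$

where $\omega(s)=\Gamma((d+1)/2)\,\pi^{-(d+1)/2}\|s\|^{-d-1}$. If $E\{Y^2+\|X\|^2\}<\infty$, then by [12, Theorem 1]

$$M(B)=-E\{(Y-EY)(Y'-EY)\|B^T(X-X')\|\},\tag{4}$$

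where $(X',Y')$ is an independent copy of $(X,Y)$.

Let $(X_k,Y_k)$, $k=1,\dots,n$, be an i.i.d. sample with $n\ge4$. The sample criterion in [17] is the $\mathcal U$-centred statistic of Park et al. [11],

$$M_n(B)=\frac1{n(n-3)}\sum_{i\ne j}\widetilde\Phi_{ij}\widetilde\Psi_{ij},\qquad \Phi_{ij}=\|B^T(X_i-X_j)\|,\quad\Psi_{ij}=\tfrac12(Y_i-Y_j)^2 .$$

Here $\widetilde\Psi_{ij}=\Psi_{ij}-(\Psi_{i\cdot}+\Psi_{\cdot j})/(n-2)+\Psi_{\cdot\cdot}/\{(n-1)(n-2)\}$, a dot denotes summation, and $\widetilde\Phi$ is defined likewise.

This is a U-statistic of order four [16]. Let $\mathbb U_n$ denote the average of a kernel over all ordered quadruples of distinct observations. As checked in the Appendix,

$$M_n(B)=\mathbb U_n\{w\|B^TD\|\},\qquad w=-(Y_1-Y_3)(Y_2-Y_4),\quad D=X_1-X_2.\tag{5}$$

By (4), $EM_n(B)=M(B)$. Both $M$ and $M_n$ depend on $B$ only through $BB^T$.

### 2.2 Estimating the central mean subspace

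Suppose that $\Sigma$ is nonsingular and that the CMS exists and has known dimension $d$, with $1\le d<p$. Let $B_0$ be a basis with $B_0^T\Sigma B_0=I_d$. Complete it to a square matrix $W=(B_0,B_\perp)$ with $W^T\Sigma W=I_p$, and put

$$U=B_0^T(X-EX),\qquad V=B_\perp^T(X-EX).$$

The hypotheses of [17, Theorem 1] are

**(H)** $E\{Y^2+\|X\|^2\}<\infty$, and $U$ is independent of $V$.

In [17] the independence is stated for $\Sigma B_0B_0^TX$ and $(I-\Sigma B_0B_0^T)X=\Sigma B_\perp B_\perp^TX$, which is equivalent.

With $\hat\Sigma$ the sample covariance matrix, the estimator is any measurable choice of

$$\hat B_n\in\underset{B^T\hat\Sigma B=I_d}{\arg\max}\ M_n(B).\tag{6}$$

It may be defined arbitrarily when $\hat\Sigma$ is singular, an event whose probability tends to zero.

We consider three further conditions.

**(C1)** There is $\kappa>0$ such that $M(B_0)-M(A)\ge\kappa\|AA^T-B_0B_0^T\|_F^2$ whenever $A^T\Sigma A=I_d$.

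**(C2)** $E\|U\|^4<\infty$.

**(C3)** $E\{Y^2\|V\|^2\}<\infty$.

Under (H), condition (C3) is automatic if $\mathrm{Var}(Y|X)$ is bounded or depends only on $U$. Condition (C1) is a quantitative form of the identification claimed in [17]. The next proposition shows that it follows from the inequality which is incorrectly deduced there.

**Proposition 1.** *Assume (H). Then (C1) holds if $d=1$. For general $d$, it holds if*

$$M(B_0K)\le M(B_0)\quad\text{for every symmetric }K\text{ with }0\preceq K\preceq I_d.\tag{7}$$

Condition (C1) can also be checked directly. Take $X\sim N(0,I_p)$ and $E\{Y|X=x\}=x_1^2+x_2$, which is model (17) of [17] up to relabelling. Let $A\in\mathbb R^{p\times2}$ have orthonormal columns, and let $a_1,a_2$ be its first two rows. By (3) and rotational invariance,

$$M(A)=\alpha\|a_1\|^4+\beta\|a_2\|^2$$

for constants $\alpha,\beta>0$. Since $\|a_j\|\le1$ and $\|AA^T-B_0B_0^T\|_F^2=2(2-\|a_1\|^2-\|a_2\|^2)$, (C1) holds with $\kappa=\min(\alpha,\beta)/2$.

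**Theorem 1.** *Assume (H).*

*(i) If (C1), (C2) and (C3) hold, then (2) holds.*

*(ii) If (2) holds, then (C2) holds.*

*(iii) If $M(A_1)>M(B_0)$ for some $A_1$ with $A_1^T\Sigma A_1=I_d$, then there is $c>0$ such that $P\{\|\hat B_n\hat B_n^T-B_0B_0^T\|_F\ge c\}\to1$.*

No density is assumed for $X$, and no smoothness for the regression function. Combining the theorem with Proposition 1 gives an exact criterion for one index.

**Corollary 1.** *Assume (H), (C3) and $d=1$. Then (2) holds if and only if $EU^4<\infty$.*

## 3. COUNTEREXAMPLES

Each example below satisfies (H) and two of (C1)–(C3), and (2) fails in each. In this section subscripts on $X$ denote coordinates, and $\varepsilon\sim N(0,1)$ is independent of $X$.

In all three examples $X$ has a positive density. Hence (1) forces the regression function to be invariant, almost everywhere, under translations in $\ker B^T$. It follows that the CMS exists and is the one stated.

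**Example 1 (without (C1)).** Let $X\sim N(0,I_3)$ and

$$Y=X_1X_2^2+\varepsilon .$$

Then $B_0=(e_1,e_2)$ and all moments are finite. We have $EY=0$ and $E\{Ye^{it^TX}\}=it_1(1-t_2^2)e^{-\|t\|^2/2}$. For $0\le c\le1$, put $A(c)=(e_1,\ ce_2+\sqrt{1-c^2}\,e_3)$. Formula (3) in polar coordinates gives

$$
\begin{aligned}
M(A(c))&=\frac1{2\pi}\int_{\mathbb R^2}\frac{s_1^2(1-c^2s_2^2)^2e^{-\|s\|^2}}{\|s\|^3}\,ds\\
&=\int_0^\infty\Big(\frac12-\frac{c^2r^2}4+\frac{c^4r^4}{16}\Big)e^{-r^2}dr
=\frac{\sqrt\pi}{128}\,(32-8c^2+3c^4).
\end{aligned}
$$

The true basis $B_0=A(1)$ scores $27\sqrt\pi/128$. The basis $A(0)=(e_1,e_3)$, which replaces an active predictor by pure noise, scores $32\sqrt\pi/128$. By Theorem 1(iii), the estimator is inconsistent.

This disproves Proposition 1 and Theorem 1 of [17]. Moreover, $M(A(c))$ is strictly decreasing on $[0,1]$, so $B_0$ is not even a local maximizer of the population criterion.

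**Example 2 (without (C2)).** Let $X_1$ have a $t_3$ distribution scaled to unit variance, let $X_2\sim N(0,1)$ be independent of it, and put $Y=X_1+\varepsilon$. Then $B_0=e_1$, and (C1) and (C3) hold. Since $EX_1^4=\infty$, Theorem 1(ii) shows that (2) fails.

**Example 3 (without (C3)).** Let $X=(U,V)^T\sim N(0,I_2)$ and

$$Y=\mathrm{sign}(U)+\sigma(V)\varepsilon,\qquad\sigma(v)=\frac{e^{v^2/4}}{1+|v|}.$$

Then $B_0=e_1$ and $EY^2<\infty$, and (C1) and (C2) hold. However, $E\{V^2\sigma(V)^2\}=\infty$. We prove in the Appendix that (2) fails.

## 4. CONCLUSIONS

The hypotheses of [17] do not imply consistency of the MDD estimator. Adding (C1)–(C3) gives root-n consistency, and none of the three conditions can be deleted. Condition (C2) is necessary in every model satisfying (H), and so is the inequality in (C1) with $\kappa=0$. We do not claim that a positive $\kappa$, or (C3), is necessary in every individual model. Selection of the structural dimension is not treated here.

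## APPENDIX

**Verification of (5).** The off-diagonal row and column sums of $\widetilde\Psi$ vanish, so $\sum_{i\ne j}\widetilde\Phi_{ij}\widetilde\Psi_{ij}=\sum_{i\ne j}\Phi_{ij}\widetilde\Psi_{ij}$. Both sides of (5) are unchanged by a shift of the responses, so assume $\sum_kY_k=0$. For $i\ne j$, direct expansion gives

$$
\begin{aligned}
-(n-1)(n-2)\widetilde\Psi_{ij}&=(n-1)(n-2)Y_iY_j+(n-1)(Y_i^2+Y_j^2)-\sum_kY_k^2\\
&=\sum_{k\ne l;\ k,l\notin\{i,j\}}(Y_i-Y_k)(Y_j-Y_l),
\end{aligned}
$$

and (5) follows. □

**Notation.** Replace $X$ by $W^T(X-EX)$ and each $B$ by $W^{-1}B$. This changes the norms in our statements by bounded factors only. We may therefore assume that $X=(U^T,V^T)^T$, $\Sigma=I_p$ and $B_0=(I_d,0)^T$. Split $D$ into $D_U$ and $D_V$ accordingly. The letter $C$ denotes constants that depend only on the dimensions and the law of $(X,Y)$.

By polar decomposition, every $d$-dimensional subspace has an orthonormal basis in the compact set

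$$\mathcal A=\Big\{A=\begin{pmatrix}K\\T\end{pmatrix}:\ T^TT\preceq I_d,\ K=(I_d-T^TT)^{1/2}\Big\}.$$

Put $\delta=\delta(A)=\|T\|_F\le\sqrt d$. Since $1-\sqrt{1-x}\le x$ on $[0,1]$,

$$\|K-I\|_F\le\delta^2,\qquad\|A-B_0\|_F^2\le2\delta^2=\|AA^T-B_0B_0^T\|_F^2.\tag{A.1}$$

For $A$ with orthonormal columns, let $R(A)=(A^T\hat\Sigma A)^{-1/2}$, so that $AR(A)$ is feasible in (6). Choose $\hat A\in\mathcal A$ with the same span as $\hat B_n$, and write $\hat R=R(\hat A)$ and $\hat\delta=\delta(\hat A)$. Then

$$\hat B_n\hat B_n^T=\hat A\hat R^2\hat A^T,\qquad M_n(\hat B_n)=M_n(\hat A\hat R).\tag{A.2}$$

Let $m=\lfloor n/4\rfloor$. A statistic $\mathbb U_nh$ is the average, over all permutations of the sample, of the mean of $h$ over $m$ disjoint blocks of four observations [6]. These blocks are i.i.d. In particular, $\mathbb U_nh\to Eh$ in $L^1$ for every integrable kernel $h$. Under (H), $Ew^2<\infty$, and hence

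$$M_n(B)=M(B)+o_p(1)\ \text{ for fixed }B,\qquad L_n:=\mathbb U_n\{|w|\|D\|\}=E\{|w|\|D\|\}+o_p(1).\tag{A.3}$$

**Proof of Proposition 1.** Let $\psi(s)=E\{(Y-EY)e^{is^TU}\}$, and let $\varphi$ be the characteristic function of $V$. Since $E\{Y|X\}$ is a function of $U$, and $U$ is independent of $V$, for $A\in\mathcal A$ we have

$$M(A)=\int|\varphi(Ts)|^2|\psi(Ks)|^2\omega(s)\,ds\le\int|\psi(Ks)|^2\omega(s)\,ds=M(B_0K).\tag{A.4}$$

The regression function is nonconstant because $d\ge1$. Thus the continuous function $\psi$ is not identically zero, and $M(B_0)>0$.

If $d=1$, then (4) gives $M(B_0K)=\sqrt{1-\delta^2}\,M(B_0)\le(1-\delta^2/2)M(B_0)$. This proves (C1).

Now let $d$ be arbitrary, assume (7), and suppose that (C1) fails. Then there are $A_j\in\mathcal A$ with $\delta_j>0$ such that

$$\frac{M(B_0)-M(B_0K_j)}{\delta_j^2}+\int\frac{1-|\varphi(T_js)|^2}{\delta_j^2}\,|\psi(K_js)|^2\omega(s)\,ds\longrightarrow0 .$$

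Both terms are nonnegative, so both tend to zero. Along a subsequence, $K_j\to K$, $\delta_j\to t$ and $T_j/\delta_j\to\Theta\ne0$. The first term and the continuity of $M$ give $M(B_0K)=M(B_0)>0$.

The fraction in the integral tends to $\|\Theta s\|^2$ if $t=0$, and to $(1-|\varphi(t\Theta s)|^2)/t^2$ if $t>0$. Either limit is positive for almost every $s$. Indeed, every nonzero linear form in $V$ is nondegenerate, so $|\varphi|=1$ at only countably many points of each line through the origin. Fatou's lemma now gives $\psi(Ks)=0$ almost everywhere. Hence $M(B_0K)=0$, a contradiction. □

The next lemma is the only uniform stochastic bound that we need. Put

$$Z_n(A)=\{M_n(A)-M(A)\}-\{M_n(B_0)-M(B_0)\}.$$

**Lemma 1.** *Under (H), (C2) and (C3), for all $r>0$,*

$$E\sup_{A\in\mathcal A,\ \delta(A)\le r}Z_n(A)\le C\,(n^{-1/2}r+n^{-1/4}r^2).$$

*Proof.* The norm $\|z\|$ is a constant multiple of the average of $|\theta^Tz|$ over unit vectors $\theta\in\mathbb R^d$. Combine this with the block representation. Since a supremum of averages is at most the average of the suprema, it suffices to bound $m^{-1}E\sup\sum_{k\le m}(f_k-Ef_k)$ uniformly in $\theta$, where

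$$f_k(A)=w_k\big(|\theta^TA^TD_k|-|\theta^TB_0^TD_k|\big)$$

and the $(w_k,D_k)$ are i.i.d. copies of $(w,D)$. With independent copies $f_k'$ and independent uniform signs $\eta_k$,

$$E\sup\sum_k(f_k-Ef_k)\le E\sup\sum_k\eta_k(f_k-f_k')\le2E\sup\sum_k\eta_kf_k .$$

Put $\ell_k(A)=w_k\theta^T(A-B_0)^TD_k$. Then $|f_k(A)-f_k(A')|\le|\ell_k(A)-\ell_k(A')|$, so for any bounded function $h$,

$$\sup_{A,A'}\{h(A)+h(A')+f_k(A)-f_k(A')\}\le\sup_{A,A'}\{h(A)+h(A')+\ell_k(A)-\ell_k(A')\}.$$

No absolute value is needed on the right because $A$ and $A'$ can be exchanged. The two sides equal $2E_{\eta_k}\sup(h+\eta_kf_k)$ and $2E_{\eta_k}\sup(h+\eta_k\ell_k)$. We can therefore replace $f_k$ by $\ell_k$, one index at a time. By (A.1),

$$E\sup\sum_k\eta_kf_k\le E\sup\sum_k\eta_k\ell_k\le r\,E\Big\|\sum_k\eta_kw_kD_{V,k}\Big\|+r^2E\Big\|\sum_k\eta_kw_kD_{U,k}\Big\|.$$

For i.i.d. vectors $\xi_k$ independent of the signs, and $1\le q\le2$,

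$$E\Big\|\sum_k\eta_k\xi_k\Big\|\le E\Big(\sum_k\|\xi_k\|^2\Big)^{1/2}\le E\Big(\sum_k\|\xi_k\|^q\Big)^{1/q}\le\big(mE\|\xi_1\|^q\big)^{1/q}.$$

We have $wD_V\in L^2$ by (H) and (C3), and $wD_U\in L^{4/3}$ by (C2) and Hölder's inequality. Take $q=2$ and $q=4/3$, respectively, and divide by $m$. □

**Proof of Theorem 1(i).** Let $\Delta=\hat\Sigma-I$. Then $\|\Delta\|=o_p(1)$ by (H). Also $\|\Delta B_0\|=O_p(n^{-1/2})$, because the entries of $UU^T$ and $VU^T$ have finite variances by (C2) and independence.

We work on the event $\|\Delta\|\le1/2$ and put $R_0=R(B_0)$. The inverse square root is Lipschitz on symmetric matrices with spectrum in $[1/2,3/2]$. Expanding $\hat A^T\Delta\hat A$ about $B_0$ and using (A.1), we get

$$\|R_0-I\|\le C\|\Delta B_0\|,\qquad\|\hat R-R_0\|\le C\big(\|\Delta B_0\|\hat\delta+\|\Delta\|\hat\delta^2\big).\tag{A.5}$$

The function $g(z)=\|R_0z\|-\|z\|$ is $3\|R_0-I\|$-Lipschitz. Indeed, its gradient at $z\ne0$ is $(R_0-I)v+(v-u)$, where $u=z/\|z\|$ and $v=R_0z/\|R_0z\|$ satisfy $\|v-u\|\le2\|R_0-I\|$. Hence, for every $x$,

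$$
\begin{aligned}
&\Big|\big(\|\hat R\hat A^Tx\|-\|R_0B_0^Tx\|\big)-\big(\|\hat A^Tx\|-\|B_0^Tx\|\big)\Big|\\
&\qquad\le\|\hat R-R_0\|\|x\|+|g(\hat A^Tx)-g(B_0^Tx)|\le C\big(\|\Delta B_0\|\hat\delta+\|\Delta\|\hat\delta^2\big)\|x\|.
\end{aligned}
$$

Insert this in (5). Since $B_0R_0$ is feasible in (6), condition (C1) and (A.1)–(A.3) yield

$$0\le M_n(\hat A\hat R)-M_n(B_0R_0)\le-2\kappa\hat\delta^2+Z_n(\hat A)+a_n\hat\delta+b_n\hat\delta^2,\tag{A.6}$$

where $a_n=CL_n\|\Delta B_0\|=O_p(n^{-1/2})$ and $b_n=CL_n\|\Delta\|=o_p(1)$.

Let $r_j=2^jn^{-1/2}$. The supremum in Lemma 1 is nonnegative because $Z_n(B_0)=0$. By Markov's inequality, the probability that $Z_n(A)>\kappa\delta(A)^2$ somewhere on the shell $r_j/2<\delta(A)\le r_j$ is at most $C(2^{-j}+n^{-1/4})$. Only $O(\log n)$ shells with $j\ge1$ are nonempty. Thus, for any integer $J\ge1$, outside an event of probability at most $C2^{-J}+o(1)$,

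$$Z_n(A)\le\kappa\delta(A)^2\quad\text{whenever }\delta(A)>r_J .$$

If this holds and $b_n\le\kappa/2$, then (A.6) gives $\hat\delta\le\max(r_J,2a_n/\kappa)$. Since $J$ is arbitrary, $\hat\delta=O_p(n^{-1/2})$. By (A.5), $\hat R-I=O_p(n^{-1/2})$, and (2) follows from (A.1) and (A.2). □

The rest of the Appendix proves the negative results. We use a classical converse to the central limit theorem.

**Lemma 2.** *If $\xi_1,\xi_2,\dots$ are i.i.d. and $n^{-1/2}\sum_{k\le n}\xi_k=O_p(1)$, then $E\xi_1^2<\infty$.*

*Proof.* Let $\phi$ be the characteristic function of $\xi_1$. By tightness, there is $t>0$ with $|\phi(t/\sqrt n)|^{2n}\ge1/2$ for all $n$. Therefore

$$nE\{1-\cos(t(\xi_1-\xi_2)/\sqrt n)\}=n\{1-|\phi(t/\sqrt n)|^2\}\le\log2 .$$

Fatou's lemma gives $E(\xi_1-\xi_2)^2<\infty$, and Fubini's theorem gives the claim. □

**Proof of Theorem 1(ii).** The constraint in (6) implies that $\Pi=\hat B_n\hat B_n^T$ satisfies $\Pi\hat\Sigma\Pi=\Pi$. Substituting (2), and using $\hat\Sigma=O_p(1)$, gives $B_0^T\hat\Sigma B_0-I=O_p(n^{-1/2})$. The sample mean of $U$ is $O_p(n^{-1/2})$, so $n^{-1/2}\sum_k(U_{kj}^2-1)=O_p(1)$ for each coordinate $j$. Lemma 2 gives (C2). □

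**Proof of Theorem 1(iii).** By (5), $|M_n(B)-M_n(B')|\le L_n\|B-B'\|$. Both $\hat R$ and $R(A_1)$ equal $I+o_p(1)$. Hence (A.1)–(A.3) give

$$M(A_1)+o_p(1)=M_n(A_1R(A_1))\le M_n(\hat A\hat R)\le M(B_0)+\sqrt2\,L_n\hat\delta+o_p(1).$$

Since $L_n$ converges to a finite constant, $\hat\delta$ exceeds a positive constant with probability tending to one. Finally, $\|\hat B_n\hat B_n^T-B_0B_0^T\|_F=\sqrt2\,\hat\delta+o_p(1)$. □

**Proof for Example 3.** Suppose that (2) holds, and write $\beta_t=(1,t)^T$. With probability tending to one, $\hat B_n$ is proportional to $\beta_{\hat t}$, where $\hat t=O_p(n^{-1/2})$ maximizes

$$J_n(t)=M_n(\beta_t)\big(\hat\Sigma_{11}/\beta_t^T\hat\Sigma\beta_t\big)^{1/2}.$$

Put $q=wD_V\,\mathrm{sign}(D_U)$ and $G_n=\mathbb U_nq$.

We first show that $G_n=O_p(n^{-1/2})$. Fix $\lambda>0$ and let $\tau=2\lambda n^{-1/2}$. For $|t|\le\tau$,

$$\big||D_U+tD_V|-|D_U|-tD_V\,\mathrm{sign}(D_U)\big|\le2\tau|D_V|\,1\{|D_U|\le\tau|D_V|\}.$$

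Since $|Y|\le1+\sigma(V)|\varepsilon|$, we have $|w|\le\bar w$ for a square-integrable $\bar w$ such that $(\bar w,D_V)$ is independent of $D_U$. The density of $D_U$ is bounded. So the right side, multiplied by $|w|$, has expectation at most $C\tau^2E\{\bar wD_V^2\}=O(1/n)$.

The normalizing factor in $J_n(t)$ is $1+O_p(1/n)$ uniformly on $|t|\le\tau$. Consequently, uniformly on this interval,

$$J_n(t)=J_n(0)+tG_n+O_p(1/n).$$

On the event $|\hat t|\le\tau/2$, comparison with $t=\tau\,\mathrm{sign}(G_n)$ gives $\tau|G_n|/2\le O_p(1/n)$. This event has probability arbitrarily close to one when $\lambda$ and $n$ are large. Hence $G_n=O_p(n^{-1/2})$.

Next we compute the linear part of $G_n$. Let $\gamma(u)=P\{|U|>|u|\}=-E\{\mathrm{sign}(U)\,\mathrm{sign}(u-U)\}$. We have $Eq=0$. The conditional expectation of $q$ given its $j$th observation is $Y_jV_j\gamma(U_j)$ for $j=1,2$, and zero for $j=3,4$. Thus

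$$G_n=\frac2n\sum_{k=1}^nY_kV_k\gamma(U_k)+\rho_n(q),$$

where $\rho_n(h)$ denotes $\mathbb U_nh$ minus its mean and its first-order projection.

The remainder $\rho_n(h)$ is linear in $h$, and $E|\rho_n(h)|\le CE|h|$ by the triangle inequality. Hoeffding's variance formula [5] also gives $E\rho_n(h)^2\le Cn^{-2}Eh^2$. Here $E|q|^{4/3}<\infty$ by Hölder's inequality. Splitting $q$ at $|q|=N:=n^{3/2}$, we obtain

$$E|\rho_n(q)|\le C\,(N^{-1/3}+n^{-1}N^{1/3})=O(n^{-1/2}).$$

It follows that $n^{-1/2}\sum_kY_kV_k\gamma(U_k)=O_p(1)$. But

$$E\{Y^2V^2\gamma(U)^2\}\ge E\{V^2\sigma(V)^2\}\,E\gamma(U)^2=\infty,$$

which contradicts Lemma 2. □
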